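# Exactly minimax proposals for Approximate Bayesian Computation at every simulation budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best way to spend $N$ simulations in Approximate Bayesian Computation (ABC), given upper and lower bounds on the acceptance probability. The criterion is the worst-case cumulant generating function of the error in the unnormalized posterior, a finite-budget counterpart of the effective sample size. The optimal proposal and weights have closed forms. They are exactly minimax among all adaptive algorithms and all estimators, at every budget, tolerance and dimension. In Gaussian models the proposal needs exponentially fewer simulations, as the dimension grows, than the geometric mean of prior and posterior or the proposal of Alsing, Wandelt and Feeney. We also solve the variational problem of those authors, and show that their equation can have no solution from dimension three onwards.

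## 1 Introduction

In its simplest form, ABC draws $\theta\in\mathbb R^n$ from a prior density $\pi$, simulates data $d'$, and keeps $\theta$ when $d'$ is within distance $\epsilon$ of the observation $d$. If $L(\theta)$ is the probability of this event, the retained points follow the ABC posterior $p\propto L\pi$.

When simulations are expensive, one draws from a proposal $q$ instead and reweights. Sequential Monte Carlo (SMC) versions of ABC build $q$ from earlier populations (Beaumont et al., 2009; Filippi et al., 2013). Alsing, Wandelt and Feeney (2018), henceforth AWF, asked which $q$ gives the most effective samples per simulation. Letting $N\to\infty$ and $\epsilon\to0$, and treating $p$ as known, they maximized

$$
\omega[q]=\frac{A[q]}{B[q]},\qquad A[q]=\int\frac q\pi\,p\,d\theta,\qquad B[q]=\int\frac\pi q\,p\,d\theta ,
$$

and obtained the implicit equation

$$
q^*=\sqrt{\frac{\omega[q^*]\,p\,\pi}{2A[q^*]-p/\pi}} .\tag{1.1}
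$$

Other optimal proposals also rest on variances. Fearnhead and Prangle (2012) maximize the limiting effective sample size, which gives the geometric mean $q_0\propto\sqrt{p\pi}$. Forrow and Baker (2021) minimize the asymptotic error of one posterior expectation, and Beh and Morio (2026) treat importance sampling of several expectations. For general adaptive experiments, there are variance bounds for locally unbiased estimators (Li and Simchi-Levi, 2026) and minimax characterizations up to logarithmic factors (Chen et al., 2024). Aronow and Lopatto (2026) find an exactly minimax design for noiseless outcomes in known intervals, among unbiased estimators. Variance can, however, be a poor guide to the budget an importance sampler needs (Chatterjee and Diaconis, 2018).

We solve the proposal problem without either limit, without exact knowledge of $p$, and without restricting the algorithm or the estimator. Theorem 1 gives the optimal proposal explicitly, and its upper and lower bounds are equal.

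The method builds on the two-point bound of Le Cam (1973), the Hellinger modulus of Donoho and Liu (1991), and the maximin designs of Chernoff (1959). The closest work is Juditsky and Nemirovski (2009). For a *given* experiment, they estimate a linear functional using half the log-likelihood ratio of a hardest pair of models, and they control its exponential moments. Goldenshluger et al. (2015) use the same criterion for tests. We borrow this form of estimator. What is new here is the exact optimization over all adaptive experiments, the closed form and uniqueness of the proposal, and the consequences for ABC.

## 2 Optimal finite-budget ABC proposal densities

Write $Z_L(h)=\int hL\,d\pi$ for the unnormalized posterior and $Z=Z_L(1)$ for the evidence. Posterior expectations are $p(h)=Z_L(h)/Z$. Let $Y\in\{0,1\}$ indicate acceptance.

The usual importance weight $W=Y\pi/q$ satisfies $\mathbb EW=Z$ and $\mathbb EW^2=ZB[q]$, while $\mathbb EY=ZA[q]$. The effective sample size $(\sum W_i)^2/\sum W_i^2$ is therefore asymptotic to

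$$
N_w=NZ/B[q].\tag{2.1}
$$

By Cauchy–Schwarz this is maximized by $q_0$. The functional $\omega$ contains an extra factor of the acceptance rate, because AWF leave the density of accepted points unnormalized when computing $N_w$. We return to $\omega$ in §2.4.

The evidence estimate $N^{-1}\sum W_i$ has variance $Z^2(1/N_w-1/N)$. Maximizing $N_w$ thus minimizes the second cumulant of its error. At a finite budget we use the cumulant generating function instead.

We describe what is known beforehand, for example from earlier SMC populations, by a measurable band

$$
0\le a(\theta)\le L(\theta)\le b(\theta)\le1,\qquad \pi(a<b)>0 .
$$

A simulator is *admissible* if its acceptance probability lies in the band. We assume that the data space contains both accepted and rejected points.

A *scheme* runs $N$ simulations. It may choose each $\theta_i$ using a random seed and all earlier parameters and simulated data. It then returns arbitrary estimates $\hat Z(h)$. For $\lambda>0$ its risk is

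$$
R_\lambda=\sup_{\text{admissible simulators}}\ \sup_{|h|\le1}\ \max_\pm\ \log\mathbb E\exp\{\pm\lambda(\hat Z(h)-Z_L(h))\}.\tag{2.2}
$$

Thus an error of size at least $x$ has probability at most $2e^{R_\lambda-\lambda x}$.

The solution is simplest in angular coordinates. Angles are in radians, but we write $45^\circ$ and $90^\circ$ to reserve the letter $\pi$ for the prior. Put

$$
\alpha=\arcsin\sqrt a,\qquad\beta=\arcsin\sqrt b,\qquad w=\beta-\alpha .
$$

Fix $\delta\in(0,90^\circ)$. At each $\theta$, let the *window* $[\phi_0,\phi_1]$ be the subinterval of $[\alpha,\beta]$ of length $\min(\delta,w)$ whose midpoint is nearest to $45^\circ$. Define

$$
L_j=\sin^2\phi_j,\qquad \bar L=\frac{L_0+L_1}2,\qquad r=r(\delta)=\frac12\int(L_1-L_0)\,d\pi .
$$

With a constant $\xi\in[0,1]$ to resolve ties, let

$$
s_\delta=\min(\sin2\phi_0,\sin2\phi_1),\qquad m=s_\delta\,\big(1_{\{w>\delta\}}+\xi1_{\{w=\delta\}}\big),\qquad M=\int m\,d\pi .
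$$

Our sampler draws $\theta_1,\dots,\theta_N$ independently from

$$
\boxed{\,q_\delta(\theta)=\frac{m(\theta)\,\pi(\theta)}M\,}\tag{2.3}
$$

and returns

$$
\hat Z(h)=Z_{\bar L}(h)+\frac1\lambda\sum_{i=1}^Nh(\theta_i)\,g(\theta_i,Y_i),\tag{2.4}
$$

where

$$
g(\theta,1)=\frac12\log\frac{L_1}{L_0},\qquad g(\theta,0)=\frac12\log\frac{1-L_1}{1-L_0}.
$$

We read $0/0$ as $1$. The weights are finite wherever $m>0$, and the integral $Z_{\bar L}(h)$ requires no simulations.

**Theorem 1.** *Let $N\ge1$ and $\lambda>0$.*

*(i) There exist $\delta\in(0,90^\circ)$ and $\xi\in[0,1]$ such that*

$$
\lambda M=2N\tan\delta .\tag{2.5}
$$

*(ii) For any such pair,*

$$
\min_{\text{all schemes}}R_\lambda=V:=\lambda r+N\log\cos\delta ,
$$

*and the sampler (2.3)–(2.4) attains the minimum. The lower bound holds even if only the evidence is estimated.*

*(iii) If $\pi(w=\delta)=0$, then $q_\delta$ is the only distribution from which independent draws can attain $V$, whatever estimator is used.*

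*(iv) For every simulator, admissible or not, and every $|h|\le1$, the sampler satisfies*

$$
\log\mathbb Ee^{\pm\lambda(\hat Z(h)-Z_L(h))}\le V+\lambda\int D\,d\pi,\qquad D=\operatorname{dist}(L,[a,b]).
$$

The lower bound uses the following form of the two-point argument.

**Lemma.** *Let two simulators have densities $f_0,f_1$ with respect to a reference simulator, and let their targets be $T_0,T_1$. Let $H(\theta)$ be their Hellinger affinity at $\theta$, that is, the reference expectation of $\sqrt{f_0f_1}$. Then every scheme and estimate $\hat T$ satisfy*

$$
\max\Big\{\log\mathbb E_0e^{\lambda(\hat T-T_0)},\ \log\mathbb E_1e^{-\lambda(\hat T-T_1)}\Big\}\ge\frac\lambda2(T_1-T_0)+N\log\inf_\theta H(\theta).
$$

*For independent draws from $q$, one may replace $\inf H$ by $\int H\,dq$.*

*Proof.* Let $\mathbb P_j$ be the law of the whole run, including the seed. Its density relative to a run of the reference simulator is $\prod_if_j(d_i'|\theta_i)$. In the reference run, the factor $\sqrt{f_0f_1}(d_i'|\theta_i)$ has conditional mean $H(\theta_i)$ given the past and $\theta_i$. Integrating out the steps from last to first gives

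$$
\int\sqrt{d\mathbb P_0\,d\mathbb P_1}\ge(\inf H)^N .\tag{2.6}
$$

For independent draws the left side equals $(\int H\,dq)^N$. The claim now follows from Cauchy–Schwarz:

$$
\mathbb E_0e^{\lambda(\hat T-T_0)}\;\mathbb E_1e^{-\lambda(\hat T-T_1)}\ge e^{\lambda(T_1-T_0)}\Big(\int\sqrt{d\mathbb P_0\,d\mathbb P_1}\Big)^2 .\qquad\square
$$

*Proof of Theorem 1.*

**Existence.** For $\delta<w$, the window is pinned at $\beta$, pinned at $\alpha$, or centred at $45^\circ$. In these three cases $L_1-L_0$ equals

$$
\sin^2\beta-\sin^2(\beta-\delta),\qquad\sin^2(\alpha+\delta)-\sin^2\alpha,\qquad\sin\delta .
$$

The derivatives in $\delta$ are $\sin2\phi_0$, $\sin2\phi_1$ and $\cos\delta$. Each equals $s_\delta$, because

$$
\sin2\phi_1-\sin2\phi_0=2\cos(\phi_0+\phi_1)\sin\delta .\tag{2.7}
$$

Hence $L_1-L_0=\int_0^{\min(\delta,w)}s_t\,dt$, where $s_t\in[0,1]$ is continuous in $t$. By dominated convergence, the right and left derivatives of $2r(\delta)$ are the values of $M$ at $\xi=0$ and $\xi=1$.

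The function $F(\delta)=\lambda r(\delta)+N\log\cos\delta$ is continuous on $[0,90^\circ)$ and tends to $-\infty$ at $90^\circ$. Its right derivative at $0$ is positive, since $s_0>0$ wherever $w>0$. So $F$ has an interior maximum, at which $F'_+\le0\le F'_-$. Some $\xi\in[0,1]$ then gives (2.5).

**Lower bound.** Fix one accepted data set and one rejected data set. Let simulator $j$ return the first with probability $L_j(\theta)$, and the second otherwise. Both simulators are admissible, and their evidences differ by $2r$. Their affinity is

$$
H=\sin\phi_0\sin\phi_1+\cos\phi_0\cos\phi_1=\cos\min(\delta,w)\ge\cos\delta .
$$

The lemma gives $R_\lambda\ge V$.

**Upper bound.** Suppose $\phi_0>\alpha$. Then $w>\delta$ and the window could slide to the left, so its midpoint is at most $45^\circ$. By (2.7), $m=\sin2\phi_0>0$. Symmetrically, $\phi_1<\beta$ implies $m=\sin2\phi_1>0$.

Set $c_j=m/\sin2\phi_j$ where $m>0$, and $c_j=0$ elsewhere, so that $0\le c_j\le1$. We have just shown that $c_0=1$ unless $L_0=a$, and that $c_1=1$ unless $L_1=b$. Consequently, for every $L$ and every $\theta$,

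$$
c_0(L-L_0)\le L-L_0+D,\qquad c_1(L_1-L)\le L_1-L+D .\tag{2.8}
$$

Where $m>0$ we have $\phi_1-\phi_0=\delta$, and so

$$
\begin{aligned}
\mathbb E[e^{g}\mid\theta]&=L\frac{\sin\phi_1}{\sin\phi_0}+(1-L)\frac{\cos\phi_1}{\cos\phi_0}=\cos\delta+\frac{2\sin\delta}{\sin2\phi_0}(L-L_0),\\
\mathbb E[e^{-g}\mid\theta]&=L\frac{\sin\phi_0}{\sin\phi_1}+(1-L)\frac{\cos\phi_0}{\cos\phi_1}=\cos\delta+\frac{2\sin\delta}{\sin2\phi_1}(L_1-L).
\end{aligned}
$$

For $|h|\le1$, convexity gives $e^{hg}\le\frac{1+h}2e^g+\frac{1-h}2e^{-g}$. Averaging over $q_\delta$, and then using (2.8) and (2.5), we obtain

$$
\begin{aligned}
\mathbb Ee^{hg}&\le\cos\delta+\frac{2\sin\delta}M\int\Big[\frac{1+h}2c_0(L-L_0)+\frac{1-h}2c_1(L_1-L)\Big]d\pi\\
&\le\cos\delta\,\Big\{1+\frac\lambda N\Big[r+Z_L(h)-Z_{\bar L}(h)+\int D\,d\pi\Big]\Big\}.
\end{aligned}
$$

By independence and $\log(1+x)\le x$,

$$
\log\mathbb Ee^{\lambda(\hat Z(h)-Z_L(h))}=\lambda\big(Z_{\bar L}(h)-Z_L(h)\big)+N\log\mathbb Ee^{hg}\le V+\lambda\int D\,d\pi .
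$$

Replacing $h$ by $-h$ gives the other sign. This proves (iv), and the case $D=0$ completes (ii).

**Uniqueness.** Suppose independent draws from $q$ attain $V$. Take a measurable set $E$ and $0\le t<\delta$. Construct the pair $L_0,L_1$ using $\delta-t$ on $E$ and $\delta$ elsewhere, and let $2r_t$ be the difference of its evidences. The lemma gives

$$
V\ge\Psi(t):=\lambda r_t+N\log\int\cos\min(\delta-t1_E,w)\,dq .
$$

At $t=0$ this forces $q(w<\delta)=0$ and $\Psi(0)=V$. Since $\pi(w=\delta)=0$,

$$
0\ge\Psi'_+(0)=-\frac\lambda2\int_Em\,d\pi+N\tan\delta\;q(E).
$$

By (2.5), $q(E)\le q_\delta(E)$ for every $E$. Both are probability measures, so $q=q_\delta$. $\square$

The proof uses only that $\pi$ is a finite measure. Replacing $\pi$ by $G\pi$, for an integrable $G\ge0$, therefore gives the exact optimum over all $|h|\le G$. This covers unbounded moments, and multiplies the proposal by $G$.

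### 2.1 Error probabilities and posterior expectations

In practice there is no need to solve (2.5). Choose a small $\eta$, define $\delta$ by

$$
\cos^N\delta=\eta ,\qquad\text{so that}\qquad\delta\approx\sqrt{2\log(1/\eta)/N},
$$

and set $\lambda=2N\tan\delta/M$. If $M=0$, the window is almost everywhere the whole band, and $Z_{\bar L}(h)$ has error at most $r$ without any simulation. We therefore assume $M>0$.

For a bounded nonconstant $h$ and an estimate $\hat p(h)$, define the scaled error

$$
e(h)=\frac{|\hat p(h)-p(h)|}{\sup|h-p(h)|}.
$$

**Corollary 2.** *(i) For every admissible simulator, the sampler satisfies*

$$
\mathbb P\big(|\hat Z(h)-Z_L(h)|\ge r\big)\le2\eta\qquad(|h|\le1).
$$

*If $Z>r$, the estimate $\hat p(h)=\hat Z(h)/\hat Z(1)$ satisfies $\mathbb P\big(e(h)\ge r/(Z-r)\big)\le4\eta$.*

*(ii) There is a set $E$ such that, for every scheme and all estimates,*

$$
\sup\mathbb P\big(|\hat Z(1)-Z|\ge r\big)\ge\eta',\qquad\sup\mathbb P\big(e(1_E)\ge r/(Z+r)\big)\ge\eta' .
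$$

*The suprema are over admissible simulators, and $\eta'=\eta^2/4$. If $b\le e^{2\kappa}a$ and $1-a\le e^{2\kappa}(1-b)$, one may also take*

$$
\eta'=\tfrac12\,\eta\,e^{-\kappa\tau/3-\sqrt{2\tau}},\qquad\tau=N(\sec\delta-1).
$$

*Proof.* (i) Markov's inequality gives the bound $2e^{V-\lambda r}=2\eta$. For the second claim, apply this bound to the constant $1$ and to $h'=(h-p(h))/\sup|h-p(h)|$. Here $Z_L(h')=0$ and $e(h)=|\hat Z(h')/\hat Z(1)|$.

(ii) For the evidence, use the pair $L_0,L_1$. Any estimate misses one of the two evidences by at least $r$.

For the posterior, recall Lyapunov's theorem that a finite nonatomic vector measure has convex range. It provides a set $E$ that halves both $L_0\pi$ and $L_1\pi$. Exchange $L_0$ and $L_1$ outside $E$. The new pair has the same affinity $H$, a common evidence $Z$, and posterior probabilities $p(E)=\frac12\pm\frac r{2Z}$. Any estimate has $e(1_E)\ge r/(Z+r)$ for one of the two.

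In both cases the larger failure probability is at least $\frac12\int\min(d\mathbb P_0,d\mathbb P_1)$. By Cauchy–Schwarz and (2.6), the integral is at least $\eta^2/2$.

For the refinement, let $g$ be half the log-likelihood ratio of the pair, so that $|g|\le\kappa$. Put $S=\sum_ig(\theta_i,Y_i)$, and let $\mathbb E'$ refer to the simulator with acceptance probability $\sqrt{L_0L_1}/H$. By Jensen's inequality,

$$
\int\min(d\mathbb P_0,d\mathbb P_1)=\mathbb E'\Big[e^{-|S|}\prod_iH(\theta_i)\Big]\ge\eta\,e^{-\mathbb E'|S|}.
$$

Given the past and $\theta_i$, we have $\mathbb E'e^{\pm g}=1/H$. Thus $\mathbb E'\sinh g=0$ and $\mathbb E'(\cosh g-1)\le\tau/N$. Comparing power series gives

$$
|\sinh g-g|\le\tfrac\kappa3(\cosh g-1),\qquad g^2\le2(\cosh g-1).
$$

So each increment of $S$ has conditional mean at most $\kappa\tau/(3N)$ in absolute value, and conditional variance at most $2\tau/N$. Splitting $S$ into its predictable and martingale parts gives $\mathbb E'|S|\le\kappa\tau/3+\sqrt{2\tau}$. $\square$

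The two posterior radii $r/(Z\mp r)$ agree to first order in $r/Z$, including the constant.

Suppose, for example, that $L$ is known within a factor of two, with $b\le\min(2a,\frac12)$. Then we may take $\kappa=\frac12\log2$, and $\delta\le\sup w\le15^\circ$. Fix $\delta$ and let $N\to\infty$. Since $\sec\delta-1\le\sec\delta\,\log\sec\delta$, no adaptive scheme improves the exponent of our failure probability at radius $r$ by more than a factor $1+\frac\kappa3\sec\delta<1.12$.

### 2.2 Smooth simulators and zero tolerance

One may know more than a band, such as smoothness in $\theta$ and $d'$. One may also want the exact posterior rather than the ABC posterior. A single proposal is still exactly optimal, although it need not have a closed form. The proof adds a design variable to the saddle-point argument of Juditsky and Nemirovski (2009).

**Theorem 3.** *Let the parameter and data spaces be compact metric spaces. Let $\mathcal F$ be a nonempty convex set of positive, jointly continuous densities $f(d'|\theta)$ with respect to a probability measure $\nu$, compact in the supremum norm. Let $T$ be continuous and affine on $\mathcal F$, for example $T(f)=\int h(\theta)f(d|\theta)\,d\pi$. Then*

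$$
\min_{\text{all schemes}}\ \sup_{f\in\mathcal F}\ \max_\pm\log\mathbb E_fe^{\pm\lambda(\hat T-T(f))}=\max_{f_0,f_1\in\mathcal F}\Big\{\frac\lambda2\big(T(f_1)-T(f_0)\big)+N\log\min_\theta\int\sqrt{f_0f_1}\,d\nu\Big\},
$$

*and independent draws from one distribution attain the minimum.*

*Proof.* Call the right side $V$. The lemma gives the lower bound. For the upper bound, consider

$$
\Phi(q;f_0,f_1)=\frac\lambda2\big(T(f_1)-T(f_0)\big)+N\log\bar H,\qquad\bar H=\iint\sqrt{f_0f_1}\,d\nu\,dq .
$$

This is continuous and concave in $(f_0,f_1)$, and weakly continuous and quasi-convex in the probability measure $q$. Both domains are compact and convex. Under these conditions the minimax theorem of Sion (1958) gives a saddle point $(q;f_0,f_1)$, whose value is $V$.

Put $g=\frac12\log(f_1/f_0)$. Moving $f_0$, or $f_1$, towards any $f\in\mathcal F$ cannot increase $\Phi(q;\cdot)$. Differentiating in these two directions gives, for one draw from $q$,

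$$
\mathbb E_fe^{g}\le\bar H\Big\{1+\frac\lambda N\big(T(f)-T(f_0)\big)\Big\},\qquad\mathbb E_fe^{-g}\le\bar H\Big\{1+\frac\lambda N\big(T(f_1)-T(f)\big)\Big\}.
$$

Take $\hat T=\frac12(T(f_0)+T(f_1))+\lambda^{-1}\sum_ig(\theta_i,d_i')$. By independence and $\log(1+x)\le x$, both cumulant generating functions are at most $V$. $\square$

### 2.3 Simple forms of the optimal proposal density

#### 2.3.1 Small tolerances

If $b\le\frac12$, the window is pinned at $\beta$. Apart from ties, (2.3) is then exactly

$$
q_\delta\propto\pi\,\sin\!\big(2\arcsin\sqrt b-2\delta\big)\,1\{\arcsin\sqrt b-\arcsin\sqrt a>\delta\}.\tag{2.9}
$$

Let $Z_b=\int b\,d\pi$, and call $p_b=b\pi/Z_b$ the pilot posterior. To leading order for small $b$, (2.9) becomes

$$
q_\delta\propto\Big(\sqrt{p_b\,\pi}-\frac\delta{\sqrt{Z_b}}\,\pi\Big)\,1\{\sqrt b-\sqrt a>\delta\}.
$$

This is the geometric mean less a multiple of the prior. It vanishes wherever the budget is too small to distinguish $a$ from $b$ at the required confidence.

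#### 2.3.2 Geometric mean limit

At fixed confidence, $\delta\to0$ as $N\to\infty$. By dominated convergence, (2.9) tends in total variation to the density proportional to $\pi\sqrt{b(1-b)}\,1_{\{a<b\}}$. For a narrow band and a small tolerance, this recovers $q_0$. With the envelope $G=|h-p_b(h)|$, it recovers the form of the allocation of Forrow and Baker (2021).

### 2.4 The variational problem of Alsing, Wandelt and Feeney

Before comparing with (1.1), we determine when it has a solution. Assume that $\Lambda_0=\operatorname{ess\,sup}p/\pi$ is finite and is attained only on a $\pi$-null set. For $\Lambda\ge\Lambda_0$, put

$$
x=\frac p{\Lambda\pi},\qquad J=\int\sqrt{p\pi(1-x)}\,d\theta,\qquad q^\Lambda=\frac1{2J}\sqrt{\frac{p\pi}{1-x}} .
$$

The total mass of $q^\Lambda$ is

$$
\mu(\Lambda)=\frac{\mathbb E_{q_0}(1-x)^{-1/2}}{2\,\mathbb E_{q_0}(1-x)^{1/2}} .
$$

**Proposition 4.** *If $\mu(\Lambda_0)\ge1$, then $\omega$ has a unique maximizer among densities on the support of $\pi$. It is the $q^\Lambda$ with $\mu(\Lambda)=1$, and it solves (1.1).*

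*If $\mu(\Lambda_0)<1$, no density maximizes $\omega$ or solves (1.1). The supremum is approached by adding the missing mass to $q^{\Lambda_0}$ on the sets $\{p/\pi>\Lambda_0-1/k\}$, as $k\to\infty$.*

*Proof.* For a density $q$, let $U=\int(1-x)q\,d\theta=1-A[q]/\Lambda$. Cauchy–Schwarz gives $UB[q]\ge J^2$, so

$$
\omega[q]\le\frac{\Lambda U(1-U)}{J^2}\le\frac\Lambda{4J^2}.
$$

Equality holds exactly when $U=\frac12$ and $q\propto q^\Lambda$, that is, when $q=q^\Lambda$. With $\Lambda=2A[q]$, these conditions are equivalent to (1.1). The function $\mu$ decreases continuously from $\mu(\Lambda_0)$, which may be infinite, to $\frac12$. This proves the first case.

In the second case no $q^\Lambda$ is a probability density. For the stated sequence, $A\to\Lambda_0/2$ and $B\le B[q^{\Lambda_0}]=2J^2$. The bound at $\Lambda_0$ is therefore the supremum, and it is not attained. $\square$

### 2.5 Examples

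#### 2.5.1 Simple bands

With no information, $a=0$ and $b=1$, the window is centred and $q_\delta=\pi$. No adaptive choice of parameters then improves on the prior in the worst case.

With only a small upper envelope $b$, and $a=0$, the optimal proposal is to leading order proportional to $\pi(\sqrt b-\delta)_+$.

#### 2.5.2 Improvement as a function of accuracy and parameter dimension

Take $\pi=\mathcal N(0,\sigma^2I_n)$ with $\sigma>1$, and

$$
b=b_0e^{-\gamma|\theta|^2/2},\qquad a=b/2,\qquad\gamma=1-\sigma^{-2},\qquad 0<b_0\le\tfrac12 .
$$

The pilot posterior is $p_b=\mathcal N(0,I_n)$, as in the Gaussian example of AWF, and we build all competing proposals from it. The geometric mean is $q_0=\mathcal N(0,vI_n)$, with $v=2/(2-\gamma)\in(1,2)$.

First, **equation (1.1) has no solution when $n\ge3$ and $\sigma\ge3$.** Indeed, at $\Lambda_0$ we have $\mathbb E_{q_0}x^j=(1+j\gamma v)^{-n/2}$, with $\gamma v\ge1.6$. The binomial series and the bound $\binom{2j}j4^{-j}\le(3j)^{-1/2}$ give

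$$
\mathbb E_{q_0}(1-x)^{-1/2}\le1+3^{-1/2}(1.6)^{-3/2}\sum_{j\ge1}j^{-2}<1.47 .
$$

On the other hand, $2\,\mathbb E_{q_0}(1-x)^{1/2}\ge2(1-2.6^{-3/2})>1.52$. Hence $\mu(\Lambda_0)<1$.

We therefore compare with every proposal consisting of a multiple of some $q^\Lambda$ and a possible atom at the mode. Call these *AWF-type* proposals. They include $q^*$ when it exists, its limiting replacement otherwise, and the bounded approximation of AWF.

Let $I(u)=\frac12(u-1-\log u)$, and fix $u\in[1,v)$. Say that a scheme *succeeds* if, for every admissible simulator,

$$
\mathbb P\Big(|\hat Z(1)-Z|\le\tfrac1{10}e^{-nI(u)}Z_b\Big)\ge0.9 .
$$

The case $u=1$ is that of fixed relative accuracy.

**Proposition 5.** *Put $N_n=b_0^{-1}e^{n\gamma u/2}$, and let $n\to\infty$.*

*(i) The sampler (2.3)–(2.4) succeeds with $N_ne^{o(n)}$ simulations, and every successful scheme needs $N_ne^{-o(n)}$.*

*(ii) With independent draws from $\mathcal N(0,tI_n)$, for fixed $t>0$, every estimator needs $N_ne^{nI(u/t)-o(n)}$ simulations to succeed. The same bound, with $t=v$, holds for all AWF-type proposals.*

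*Proof.* Fix $u'\in(u,v)$ and set

$$
4\delta^2=b_0e^{-n\gamma u'/2},\qquad N=\lceil6/\delta^2\rceil,\qquad z=\frac{1-1/u'}\gamma\in(0,\tfrac12).
$$

Then $2\cos^N\delta\le2e^{-3}<0.1$. Also $L_1-L_0\le\min(b,2\delta\sqrt b)\le b\,(4\delta^2/b)^z$, so

$$
2r\le Z_b\,(4\delta^2/b_0)^z(1-z\gamma)^{-n/2}=Z_be^{-nI(u')}.
$$

For large $n$ we have $M>0$, since otherwise $2r=Z_b/2$. As $I(u')>I(u)$, Corollary 2(i) shows that the sampler succeeds. Letting $u'\downarrow u$ gives the upper bound in (i).

For the lower bounds, fix $0<\zeta<1$ and let $K=\{\theta:\big||\theta|^2/n-u\big|\le\zeta\}$. Cramér's theorem for $\chi^2$ variables states that $\mathcal N(0,tI_n)$ gives $K$ the mass

$$
\exp\Big\{-n\inf_{|y-u|\le\zeta}I(y/t)+o(n)\Big\}.\tag{2.10}
$$

Hence $p_b(K)\ge\frac12e^{-nI(u)}$ for large $n$; when $u=1$, use the law of large numbers instead.

Compare the two-outcome simulators with $L=b$ and $L=b(1-\frac121_K)$. Their evidences differ by at least $\frac14e^{-nI(u)}Z_b$, which exceeds twice the permitted error. The two laws of a successful run are therefore at total variation distance at least $0.8$.

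Couple the runs using the same seed and the same uniform variables. While they agree, step $i$ separates them with probability $\frac12b(\theta_i)1_K(\theta_i)$. Thus

$$
0.8\le\tfrac12\,NQ\,b_0e^{-n\gamma(u-\zeta)/2},
$$

where $Q=1$ for a general scheme and $Q=q(K)$ for independent draws from $q$. Using (2.10) and letting $\zeta\downarrow0$ proves (i) and the Gaussian case of (ii).

Finally, the density part of an AWF-type proposal is $Cq_0(1-x)^{-1/2}$, and $C\le1$ by normalization. For large $n$ we have $x\le e^{-\gamma|\theta|^2/2}\le\frac12$ on $K$, and $K$ excludes the mode. So $q(K)\le\sqrt2\,q_0(K)$, and the same bound applies. $\square$

Since $I(u/t)>0$ unless $t=u$, the following proposals all lose a factor exponential in $n$:

- the geometric mean and every AWF-type proposal;
- the kernel proposal of Beaumont et al. (2009), for which $t=3$;
- the pilot posterior itself, whenever $u>1$.

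For $\sigma=5$ and fixed relative accuracy, the loss is at least $e^{0.086n-o(n)}$ for the first group and $e^{0.215n-o(n)}$ for the kernel proposal.

## 3 Conclusions

For a given band on the acceptance probability, the proposal (2.3) with the weights (2.4) minimizes the worst-case cumulant generating function of the error over all adaptive ABC algorithms, at every budget. It depends on one scalar, which is fixed by the budget and the desired confidence. The known variance-optimal proposals are its infinite-budget limits. In high dimensions the geometric mean, like the proposal of AWF, can be exponentially more expensive.

Exact optimality refers to the criterion (2.2). For error probabilities and normalized expectations we have the nearly matching bounds of Corollary 2, and we make no exact claim about mean squared error. The cost of obtaining the band is not counted, although Theorem 1(iv) bounds the effect of getting it wrong. Rejected simulations receive negative weights, so the output is a signed measure suited to computing expectations.
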